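# Outliers in Arbitrary Position and the Hard-Margin SVM in High-Dimension, Low-Sample-Size Settings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nakayama recently found the high-dimensional limit of the hard-margin linear support vector machine when the sample sizes are fixed and the outliers are asymptotically orthogonal to the mean difference and to one another. We determine the classifier for outliers in arbitrary position, and we let both the number $n$ of inliers and the number $m$ of outliers grow. The discriminant is given by a convex problem in two variables. For sub-Gaussian populations with identity covariance in dimension $d$, the error is of order $\sqrt{(n+m)/d}$ on the scale of the scores, uniformly in the outliers. Neither this rate nor the range $n+m=o(d)$ can be improved. For bounded $n$ we give a necessary and sufficient condition for the deterministic limit, and we find the random limit that replaces it for outliers near the midpoint of the means. Without orthogonality, a single outlier can cause both classes to be misclassified, and this is possible exactly when the contaminated class has the larger covariance trace per observation. The limit theorem also covers the Gaussian kernel.

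## 1. Introduction

In high-dimension, low-sample-size (HDLSS) data, the noise vectors of different observations are nearly orthogonal and have nearly constant length. Hall et al. (2005) used this geometry to study the support vector machine (SVM) of Cortes and Vapnik (1995). Nakayama et al. (2017, 2020) computed its bias for the linear and Gaussian kernels, and Nakayama (2026a) obtained a random limit under spiked covariances. These papers concern clean samples. A separate literature bounds the risk of maximum-margin classifiers under label noise (Wang and Thrampoulidis, 2020; Chatterji and Long, 2021; Hashimoto et al., 2025; Kondo, 2025). There every feature vector still comes from one of the two populations.

Our starting point is Nakayama (2026b), who added outliers to the HDLSS model. Theorems 6.3 and 7.4 of that paper give the limiting discriminant under three restrictions. The outliers, measured from the midpoint of the means, are asymptotically orthogonal to the mean difference and to each other. If both classes are contaminated, the outliers stay away from the midpoint. All sample sizes are fixed. The removal of the first two restrictions and the extension to kernels are posed there as open questions.

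What does the SVM learn when the outliers may lie anywhere? Approximating the whole Gram matrix no longer suffices, because the outliers can make it arbitrarily ill-conditioned. We instead keep the outlier constraints exactly and approximate only the inlier noise. Nearly orthogonal noise turns hard constraints into a squared hinge loss. We take this mechanism from Shamir (2022), who proved it for the maximum-margin classifier without intercept. Here the outliers remain hard constraints, the intercept is unpenalized, and the estimates must hold however small the margin is.

We prove the following.

- For every configuration of outliers, we determine the dual value, the classwise dual masses, the intercept and the discriminant, with rates and with growing sample sizes (Theorems 5.1 and 5.2).
- We characterize when the deterministic limit holds (Corollary 5.3). We also treat unbalanced scales, under hypotheses implied by those of Nakayama (2026b), and the Gaussian kernel (Theorem 5.4 and Corollary 5.6).
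- Under one-sided contamination, any set of outliers acts as one point. We solve the resulting problem and determine when both classes can fail (Theorem 6.1 and Corollary 6.2).
- Under two-sided contamination, two outliers can produce any pair of limiting scores (Proposition 7.1). For orthogonal outliers and standard Gaussian noise, the earlier formula holds exactly when the sum of the two effective outlier distances diverges, whereas it was proved only for distances of order $d$. At bounded distances we find the limit law of the error rates (Theorem 7.2).
- The rate and the range of sample sizes are optimal (Theorem 8.1).

## 2. Setup

### 2.1. Populations and outliers

For $i=1,2$, population $\Pi_i$ on $\mathbb R^d$ has mean $\mu_i$ and covariance $\Sigma_i$, with trace $\theta_i>0$ and largest eigenvalue $\lambda_i$. The SVM is translation equivariant, so we put the origin at $(\mu_1+\mu_2)/2$. The inliers $x_j=\mu_i+\varepsilon_j$, $j\in I_i$, are independent draws from $\Pi_i$. Put $n_i=|I_i|\ge1$, $I=I_1\cup I_2$, $n=n_1+n_2$, and
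$$
\Delta=\|\mu_1-\mu_2\|^2,\qquad \tau_i=\theta_i/n_i,\qquad \Delta_*=\Delta+\tau_1+\tau_2 .
$$
For $j\in I_i$ we write $\mu_{(j)},\Sigma_{(j)},\theta_{(j)}$ for $\mu_i,\Sigma_i,\theta_i$. A test point $x_0=\mu_i+\varepsilon_0$ from $\Pi_i$ is independent of the training data.

The outliers are $x_k$, $k\in O=O_1\cup O_2$, and $m=|O|$. Points indexed by $I_i\cup O_i$ have label $t_j=(-1)^i$. We require only that the outliers be independent of the inliers and linearly separable among themselves. Without separability the SVM does not exist. We condition on the outliers and treat them as nonrandom. Limits are taken as $d\to\infty$, and all parameters may depend on $d$.

### 2.2. Hard-margin linear SVM

The discriminant $\hat y(x)=\hat w^\top x+\hat c$ minimizes $\|w\|^2/2$ subject to $t_j(w^\top x_j+c)\ge1$ for $j\in I\cup O$. For separable data it is unique, and there are multipliers $\hat\alpha_j\ge0$ with
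$$
\hat w=\sum_j\hat\alpha_jt_jx_j,\qquad \sum_j\hat\alpha_jt_j=0,\qquad \hat\alpha_j\{t_j\hat y(x_j)-1\}=0. \tag{2.1}
$$

We use the nearest-point description of the SVM (Bennett and Bredensteiner, 2000). Call $p\ge0$ a *weight vector* if its entries sum to one over each label, and put $q(p)=\sum_jp_jt_jx_j$. Then $\hat\gamma=\min_p\|q(p)\|$ is attained at $\hat p=\hat\gamma^2\hat\alpha/2$, and $\hat w=2q(\hat p)/\hat\gamma^2$. The dual optimum is $2/\hat\gamma^2$. The dual mass on $I_i$ is $\hat a_i=\sum_{j\in I_i}\hat\alpha_j$, and that on $O_i$ is $2/\hat\gamma^2-\hat a_i$.

Let $\ell(y)=(1-y)_+$, and define the *clipped score*
$$
\langle y\rangle_i=\min\{(-1)^iy,\,1\}=1-\ell((-1)^iy).
$$
Clipping does not affect the decision, so the misclassification rate of $\Pi_i$ is $e(i)=\Pr\{\langle\hat y(x_0)\rangle_i\le0\}$.

### 2.3. Assumptions

Put $\omega=\max_i\lambda_i/\theta_i$ and $\upsilon=\max_{j\in I}\operatorname{Var}(\|\varepsilon_j\|^2)/\theta_{(j)}^2$. The main theorem uses two conditions, neither of which involves the positions of the outliers.

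**(C1)** $n_1\asymp n_2$, $\theta_1\asymp\theta_2$ and $\Delta=O(\theta_1)$.

**(C2)** $\rho\to0$, where $\rho$ is defined in either of the following ways.

- **(a)** The populations have finite fourth moments, and $\rho^2=n(n+m)\omega+n\upsilon$.
- **(b)** For $j\in I_i$, $\varepsilon_j=\Lambda_iG_j$, where $\Lambda_i\Lambda_i^\top=\Sigma_i$ and $G_j$ has independent entries with mean zero, variance one and uniformly bounded sub-Gaussian norms. In this case $\rho^2=(n+m)\omega$.

For $\Sigma_i=\mathrm{Id}$, case (b) gives $\rho=\sqrt{(n+m)/d}$. Theorem 5.4 uses instead the condition of Nakayama (2026b):

**(A1)** $\operatorname{tr}(\Sigma_i\Sigma_l)$, $(\mu_1-\mu_2)^\top\Sigma_i(\mu_1-\mu_2)$ and $\operatorname{Var}(\|\varepsilon_j\|^2)$ are all $o(\Delta_*^2)$.

### 2.4. Notation guide

| Symbol | Meaning |
|---|---|
| $V,\ P,\ Q$ | Span of the means and outliers; projections onto $V$ and $V^\perp$ |
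| $Z,\ \eta$ | Normalized noise matrix; its distance from ideal HDLSS geometry |
| $\mathcal K$ | Affine functions that satisfy the outlier constraints |
| $v^*,\ y_i^*,\ a_i^*,\ \gamma$ | Normal vector, scores, masses and margin width in the deterministic limit |
| $\zeta_j,\ \tilde y_i,\ \tilde a_i$ | Noise along $v^*$; scores and masses in the limit that retains this noise |
| $\sigma,\ T$ | Size of the $\zeta_j$; scale of the clipped scores |

## 3. Orthogonal splitting and geometric representation

Let $V$ be the span of $\mu_1,\mu_2$ and the outliers, so that $\dim V\le m+1$. Let $P$ be the orthogonal projection onto $V$, and let $Q=\mathrm{Id}-P$. Let $Z$ be the $d\times n$ matrix with columns $t_j\varepsilon_j/\sqrt{\theta_{(j)}}$. Using operator norms, put
$$
\eta=\|PZ\|+\|Z^\top QZ-\mathrm{Id}\|.
$$

**Lemma 3.1 (Geometric representation).** *Under (C2), $\eta=O_P(\rho)$ uniformly in the outliers. In case (b), also $\|Z^\top QZ-\mathrm{Id}\|=O_P(\sqrt{n\omega}+\rho^2)$.*

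*Proof.* Since $Z^\top QZ=Z^\top Z-(PZ)^\top PZ$, it suffices to bound $Z^\top Z-\mathrm{Id}$ and $PZ$. In case (a), the inequalities $\operatorname{tr}(\Sigma_i\Sigma_l)\le\lambda_i\theta_l$ and $\operatorname{tr}(P\Sigma_i)\le(m+1)\lambda_i$ give
$$
\mathbb E\|Z^\top Z-\mathrm{Id}\|_F^2\le n\upsilon+n^2\omega,\qquad \mathbb E\|PZ\|_F^2\le n(m+1)\omega .
$$
Markov's inequality finishes this case.

In case (b), stack the $G_j$ into one vector $G$. The Hanson–Wright inequality (Rudelson and Vershynin, 2013) states that, for a fixed matrix $H$ and $x>0$,
$$
|G^\top HG-\operatorname{tr}H|\le C(\|H\|_F\sqrt x+\|H\|x)
$$
with probability at least $1-2e^{-x}$, where $C$ depends only on the sub-Gaussian bound.

For a unit vector $a\in\mathbb R^n$ we have $Za=WG$, where $WW^\top=\sum_ja_j^2\Sigma_{(j)}/\theta_{(j)}$. Hence $W^\top W$ has trace one, operator norm at most $\omega$ and Frobenius norm at most $\sqrt\omega$. The matrix $W^\top PW$ has rank at most $m+1$ and operator norm at most $\omega$. With probability at least $1-4e^{-x}$, therefore,
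$$
\bigl|\|Za\|^2-1\bigr|\le C(\sqrt{\omega x}+\omega x),\qquad \|PZa\|^2\le C'\omega(m+1+x).
$$
The unit sphere has a $1/4$-net of at most $9^n$ points, and the norm of a symmetric matrix is at most twice the largest absolute value of its quadratic form on the net (Vershynin, 2012, Lemmas 5.2 and 5.4). Take $x$ equal to $n\log9$ plus a large constant. A union bound gives $\|Z^\top Z-\mathrm{Id}\|=O_P(\sqrt{n\omega})$ and $\|PZ\|=O_P(\rho)$. ∎

Let $\mathcal K$ be the nonempty polyhedron of affine functions $f(x)=v^\top x+c$ with $v\in V$ and $t_kf(x_k)\ge1$ for all $k\in O$. Define a vector $r\in\mathbb R^n$ and a linear map $A$ by
$$
r_j=1/\sqrt{\theta_{(j)}},\qquad (Af)_j=t_jf(\mu_{(j)})/\sqrt{\theta_{(j)}} .
$$
For $g\in V$ and $z\in\mathbb R^n$, we say that $(f,\beta)$ *solves* $\mathcal S(g,z)$ if $f\in\mathcal K$ and
$$
\beta=(r-Af-z)_+, \tag{3.1}
$$
$$
(v-g)^\top(v'-v)\ge\beta^\top A(f'-f)\quad\text{for all }f'\in\mathcal K. \tag{3.2}
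$$
Here $v'$ is the gradient of $f'$, and positive parts are taken entrywise.

**Lemma 3.2 (Exact splitting).** *If $\eta<1$, the SVM exists. Whenever it exists, put $\hat v=P\hat w$, $\hat f(x)=\hat v^\top x+\hat c$ and $\hat\beta_j=\sqrt{\theta_{(j)}}\,\hat\alpha_j$ for $j\in I$. Then $\hat w=\hat v+QZ\hat\beta$, and $(\hat f,\hat\beta)$ solves $\mathcal S(\hat g,\hat z)$ with*
$$
\hat g=PZ\hat\beta,\qquad \hat z=Z^\top\hat v+(Z^\top QZ-\mathrm{Id})\hat\beta . \tag{3.3}
$$

*Proof.* If $\eta<1$, then $QZ$ has full column rank. Adding a suitable element of $V^\perp$ to the gradient of any $f\in\mathcal K$ then satisfies all inlier constraints and leaves the outlier constraints unchanged.

Projecting (2.1) gives $Q\hat w=QZ\hat\beta$ and
$$
\hat v-\hat g=\sum_{j\in I}\hat\alpha_jt_j\mu_{(j)}+\sum_{k\in O}\hat\alpha_kt_kx_k. \tag{3.4}
$$
Since $\sum_j\hat\alpha_jt_j=0$, it follows that
$$
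(\hat v-\hat g)^\top(v'-\hat v)=\hat\beta^\top A(f'-\hat f)+\sum_{k\in O}\hat\alpha_kt_k(f'-\hat f)(x_k).
$$
For $f'\in\mathcal K$ the last sum is nonnegative by complementary slackness. This proves (3.2).

For $j\in I$, the number $\{t_j\hat y(x_j)-1\}/\sqrt{\theta_{(j)}}$ equals $(A\hat f+\hat z+\hat\beta-r)_j$. It is nonnegative and vanishes when $\hat\beta_j>0$. This is (3.1). ∎

Note that $\hat f$ and $\hat y$ agree on $V$.

## 4. The limiting problem

### 4.1. Reduction to two variables

For $z\in\mathbb R^n$, consider
$$
J_z(f)=\tfrac12\|v\|^2+\tfrac12\|(r-Af-z)_+\|^2,\qquad f\in\mathcal K .
$$
With slack variables this is a convex quadratic program that is bounded below, so it has a minimizer. The first-order condition shows that its minimizers are exactly the solutions of $\mathcal S(0,z)$. To a solution we attach the masses $a_i=\theta_i^{-1/2}\sum_{j\in I_i}\beta_j$. By Cauchy–Schwarz,
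$$
\tau_i|\hat a_i-a_i|\le\sqrt{\tau_i}\,\|\hat\beta-\beta\|. \tag{4.1}
$$

The case $z=0$ is itself an SVM. Following the device of Freund and Schapire (1999), give each inlier its own extra coordinate. In $V\times\mathbb R^n$, put $x_j'=(\mu_{(j)},t_j\sqrt{\theta_{(j)}}\,e_j)$ for $j\in I$ and $x_k'=(x_k,0)$ for $k\in O$. Let $q'(p)=\sum_jp_jt_jx_j'$. Let $q^*$ be the shortest of these vectors as $p$ ranges over weight vectors, and let $\gamma=\|q^*\|$.

**Lemma 4.1 (Deterministic solution).** *The system $\mathcal S(0,0)$ has a unique solution $(f^*,\beta^*)$, and $(v^*,\beta^*)=2q^*/\gamma^2$. Put $y_i^*=f^*(\mu_i)$ and $\xi_i=\ell((-1)^iy_i^*)$. If $p_i^*\in[0,1]$ is the total weight of $I_i$ in $q^*$, then*
$$
\xi_i=\tau_ia_i^*,\qquad a_i^*=2p_i^*/\gamma^2,\qquad \|\beta^*\|^2=\xi_1^2/\tau_1+\xi_2^2/\tau_2 . \tag{4.2}
$$

*Proof.* The SVM for the points $x_j'$ minimizes $\|(v,\beta)\|^2/2$ subject to $f\in\mathcal K$ and $\beta\ge r-Af$. Minimizing over $\beta$ gives $J_0$. The claims follow from Section 2.2 and (3.1). ∎

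The second case we need retains the noise along the nonrandom vector $v^*$. Define
$$
\zeta_j=v^{*\top}\varepsilon_j\quad(j\in I\cup\{0\}),\qquad \sigma_i^2=v^{*\top}\Sigma_iv^*,
$$
$$
\sigma=\sigma_1+\sigma_2,\qquad T=\xi_1+\xi_2+\sigma .
$$
Put $\tilde z=Z^\top v^*$, and fix any solution $(\tilde f,\tilde\beta)$ of $\mathcal S(0,\tilde z)$, with masses $\tilde a_i$. The pair $\tilde y_i=\tilde f(\mu_i)$, $i=1,2$, minimizes
$$
\Psi(y_1,y_2)+\sum_{i=1}^2\frac1{2\theta_i}\sum_{j\in I_i}\ell\bigl((-1)^i(y_i+\zeta_j)\bigr)^2, \tag{4.3}
$$
where
$$
\Psi(y_1,y_2)=\inf\{\|v\|^2/2:\ f\in\mathcal K,\ f(\mu_1)=y_1,\ f(\mu_2)=y_2\}.
$$
The function $\Psi$ is convex and nonrandom, and it records the constraints imposed by the outliers. Setting every $\zeta_j$ to zero in (4.3) gives $(y_1^*,y_2^*)$.

### 4.2. Stability

The next lemma is an instance of the nonexpansiveness of resolvents of monotone operators (Minty, 1962). Its use here is that the constant does not depend on $\mathcal K$.

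**Lemma 4.2.** *If $(f,\beta)$ solves $\mathcal S(g,z)$ and $(f',\beta')$ solves $\mathcal S(g',z')$, then*
$$
\|(v'-v,\beta'-\beta)\|\le\|(g'-g,z'-z)\|.
$$

*Proof.* Write $\delta$ for the primed quantity minus the unprimed one. Adding the two inequalities (3.2) gives
$$
\|\delta v\|^2\le\delta g^\top\delta v+\delta\beta^\top A\,\delta f. \tag{4.4}
$$
Since $(a_+-b_+)^2\le(a_+-b_+)(a-b)$, equation (3.1) gives $\|\delta\beta\|^2\le-\delta\beta^\top(A\,\delta f+\delta z)$. Add the two bounds and apply Cauchy–Schwarz. ∎

The intercept is unpenalized and needs a separate argument.

**Lemma 4.3 (Intercept).** *Suppose that the SVM exists and that $(f,\beta)$ solves $\mathcal S(0,z)$. Put*
$$
\chi=\max_{j\in I}\max\Bigl\{\sqrt{\theta_{(j)}}\bigl(|\hat\beta_j-\beta_j|+|\hat z_j-z_j|\bigr),\ |(\hat v-v)^\top\varepsilon_j|\Bigr\}.
$$
*Then $|\hat f(\mu_i)-f(\mu_i)|\le\chi+\sqrt\Delta\,\|\hat v-v\|$ for $i=1,2$.*

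*Proof.* Let $\delta_i=\hat f(\mu_i)-f(\mu_i)$. Since $|\delta_1-\delta_2|\le\sqrt\Delta\,\|\hat v-v\|$, it suffices to show that $\delta_1,\delta_2$ are neither both above $\chi$ nor both below $-\chi$. The two cases differ by an exchange of labels, so suppose that both exceed $\chi$.

Write $\hat b=r-A\hat f-\hat z$ and $b=r-Af-z$, so that $\hat\beta=\hat b_+$ and $\beta=b_+$. For $j\in I_2$ we have $\hat b_j-b_j<-|\hat\beta_j-\beta_j|$. If $\hat\beta_j>0$, then $b_j>\hat b_j>0$ and $\hat\beta_j-\beta_j=\hat b_j-b_j$, a contradiction. Hence $\hat\beta$ vanishes on $I_2$. For $j\in I_1$ we have $\hat b_j-b_j>|\hat\beta_j-\beta_j|$, and the same reasoning shows that $\beta$ vanishes on $I_1$.

Inequality (4.4) now gives
$$
0\le-\sum_{j\in I_1}\hat\alpha_j(\hat v-v)^\top\varepsilon_j-\hat a_1\delta_1-a_2\delta_2\le-\hat a_1(\delta_1-\chi)-a_2\delta_2 .
$$
Thus $\hat a_1=a_2=0$, and so $\hat\beta=\beta=0$ and $\hat g=0$. By (3.2), both $\hat f$ and $f$ minimize the norm of the gradient over $\mathcal K$. Since $\hat v=\hat w\ne0$, the set $\mathcal K$ contains no constant function, so both labels occur among the outliers. Then $\hat f$ and $f$ both equal the unique SVM of the outliers alone. This contradicts $\delta_i>0$. ∎

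## 5. Arbitrary contamination: solution and discriminant

### 5.1. A finite-sample bound

**Theorem 5.1 (Transfer).** *Suppose that $\eta\le1/2$, and put $M=\|\beta^*\|+\|\tilde z\|$. Then*
$$
|\hat\gamma/\gamma-1|\le3\eta,\qquad \|\hat w-v^*\|\le3M. \tag{5.1}
$$
*Let $(f,\beta)$ solve $\mathcal S(0,z)$, and put $B=2\eta M+\|z-\tilde z\|$. Then*
$$
\|(\hat v-v,\hat\beta-\beta)\|\le B,\qquad \|(r-A\hat f-z)_+-\beta\|\le2B, \tag{5.2}
$$
$$
|\hat f(\mu_i)-f(\mu_i)|\le\bigl(\sqrt\Delta+2\max_l\sqrt{\theta_l}\bigr)B. \tag{5.3}
$$

*Proof.* The operator
$$
\mathcal N(v,\beta)=\bigl(PZ\beta,\ Z^\top v+(Z^\top QZ-\mathrm{Id})\beta\bigr)
$$
on $V\times\mathbb R^n$ has norm at most $\eta$. By (3.3),
$$
(\hat g,\hat z)=\mathcal N(\hat v,\hat\beta),\qquad (\hat g,\hat z-\tilde z)=\mathcal N(\hat v-v^*,\hat\beta).
$$

Put $Y=\|(\hat v,\hat\beta)\|$. Lemmas 4.1 and 4.2 give $|Y-2/\gamma|\le\eta Y$. Also $4/\hat\gamma^2=\|\hat v\|^2+\|QZ\hat\beta\|^2$ lies between $(1-\eta)Y^2$ and $(1+\eta)Y^2$. Hence
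$$
\frac{1-\eta}{\sqrt{1+\eta}}\le\frac{\hat\gamma}{\gamma}\le\frac{1+\eta}{\sqrt{1-\eta}},
$$
which implies the first bound in (5.1).

Put $X=\|(\hat v-v^*,\hat\beta)\|$. By Lemma 4.2,
$$
X\le\|\beta^*\|+\|(\hat g,\hat z)\|\le M+\eta X .
$$
So $X\le2M$, and $\|\hat w-v^*\|\le\sqrt{1+\eta}\,X\le3M$.

It also follows that $\|(\hat g,\hat z-z)\|\le B$. Lemma 4.2 gives the first bound in (5.2). The second follows because $(r-A\hat f-z)_+$ is within $\|\hat z-z\|$ of $\hat\beta$.

Finally, $|(\hat v-v)^\top\varepsilon_j|\le\sqrt{\theta_{(j)}}\,\|PZ\|B$. Thus $\chi\le2\max_l\sqrt{\theta_l}\,B$, and Lemma 4.3 gives (5.3). ∎

The quantity $M$ involves the inlier part of the solution, but not $\|v^*\|$ itself or the norms of the outliers. This is why no lower bound on the margin is needed.

### 5.2. The discriminant function

**Theorem 5.2 (Limit for arbitrary outliers).** *Assume (C1) and (C2). Uniformly over all configurations of outliers, the SVM exists with probability tending to one, and $\hat\gamma/\gamma=1+O_P(\rho)$. Moreover, for $x_0$ from $\Pi_i$,*
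$$
\tau_i(\hat a_i-\tilde a_i)=O_P(\rho T), \tag{5.4}
$$
$$
\langle\hat y(x_0)\rangle_i=\langle\tilde y_i+\zeta_0\rangle_i+O_P(\rho T), \tag{5.5}
$$
$$
\hat y(x_0)=\tilde y_i+\zeta_0+O_P(\sqrt n\,\rho T),\qquad \hat y(\mu_i)=\tilde y_i+O_P(\sqrt n\,\rho T). \tag{5.6}
$$
*These relations remain true with $(\tilde a_i,\tilde y_i,\zeta_0)$ replaced by $(a_i^*,y_i^*,0)$ and $\rho T$ replaced by $\rho T+\sigma$.*

Since $\hat c=\{\hat y(\mu_1)+\hat y(\mu_2)\}/2$, relation (5.6) also gives the intercept. For bounded $n$, no clipping is needed to obtain the rate $\rho T$.

*Proof.* Existence and the margin follow from Lemmas 3.1 and 3.2 and from (5.1). We work on the event $\eta\le1/2$. Since $\mathbb E\|\tilde z\|^2=\sum_i\sigma_i^2/\tau_i$, equation (4.2) and (C1) give
$$
\|\tilde z\|=O_P(\sigma/\sqrt{\tau_1}),\qquad M=O_P(T/\sqrt{\tau_1}).
$$
Given the training data, $(\hat w-v^*)^\top\varepsilon_0$ is centered with variance at most $9\lambda_iM^2=O_P(n\omega T^2)$. Therefore
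$$
\hat y(x_0)=\hat y(\mu_i)+\zeta_0+O_P(\rho T). \tag{5.7}
$$

Apply Theorem 5.1 with $z=\tilde z$, so that $B=O_P(\rho T/\sqrt{\tau_1})$. Then (4.1) and (5.2) give (5.4), while (5.3), (5.7) and (C1) give (5.6).

To prove (5.5), put $t=(-1)^i$ and
$$
D(u)=\bigl|\ell(t\hat y(\mu_i)+u)-\ell(t\tilde y_i+u)\bigr|.
$$
This is the length of the part of the interval between $t\hat y(\mu_i)+u$ and $t\tilde y_i+u$ that lies below $1$. Hence $D$ is nonincreasing. Let $R\ge1$ be the number of $j\in I_i\cup\{0\}$ with $t\zeta_j\le t\zeta_0$. By (5.2) and (5.3),
$$
R\,D(t\zeta_0)^2\le\sum_{j\in I_i}D(t\zeta_j)^2+|\hat y(\mu_i)-\tilde y_i|^2=O(\theta_1B^2).
$$
The variables $\zeta_j$, $j\in I_i\cup\{0\}$, are independent and identically distributed. So $\Pr\{R\le s(n_i+1)\}\le s$ for every $s>0$, and $1/R=O_P(1/n)$. Thus $D(t\zeta_0)=O_P(\rho T)$. Clipping is $1$-Lipschitz, so (5.7) yields (5.5).

For the last assertion take $z=0$, so that $B=O_P\{(\rho T+\sigma)/\sqrt{\tau_1}\}$. Now (5.2) directly gives $|\langle\hat y(\mu_i)\rangle_i-\langle y_i^*\rangle_i|\le2\sqrt{\tau_i}\,B$. The remaining bounds follow from (4.1), (5.3), (5.7) and $\zeta_0=O_P(\sigma)$. ∎

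**Corollary 5.3 (When is the limit deterministic?).** *Assume (C1) and (C2).*

*(i) If $\tau_1=O(\gamma^2)$, then $\langle\hat y(x_0)\rangle_i=\langle y_i^*\rangle_i+O_P(\rho)$. In this case $e(i)\to0$ if $\liminf(-1)^iy_i^*>0$, and $e(i)\to1$ if $\limsup(-1)^iy_i^*<0$.*

*(ii) Let $n$ be bounded, assume case (b) of (C2), and put $S=1+|y_1^*|+|y_2^*|$. Then $\hat y(x_0)=y_i^*+o_P(S)$ for both classes if and only if $\sigma=o(S)$.*

*Proof.* (i) Lemma 4.1 gives $\xi_i\le2\tau_i/\gamma^2=O(1)$ and $\sigma_i^2\le4\lambda_i/\gamma^2=O(n\omega)$. So $T=O(1)$ and $\sigma=O(\rho)$.

(ii) Since $T\le2S+\sigma$, sufficiency follows from Theorem 5.2. Conversely, suppose that the deterministic limit holds, and take two independent test points from $\Pi_i$. By (5.6), $\zeta_0-\zeta_0'=o_P(S+\sigma)$. This difference is centered, with variance $2\sigma_i^2$ and fourth moment $O(\sigma_i^4)$. By the Paley–Zygmund inequality, $|\zeta_0-\zeta_0'|\ge\sigma_i$ with probability bounded away from zero. Hence $\sigma_i=o(S+\sigma)$ for both $i$, and so $\sigma=o(S)$. ∎

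### 5.3. Unbalanced scales and kernels

Condition (A1) allows $\Delta,\theta_1,\theta_2$ to have different orders. The orthogonality assumption can be removed in that setting too.

**Theorem 5.4.** *Let $n_1,n_2$ be fixed. Assume (A1), $m\max_i\lambda_i=o(\Delta_*)$ and $\liminf\gamma^2/\Delta_*>0$. Then the SVM exists with probability tending to one, and*
$$
\hat\gamma/\gamma-1,\qquad \tau_i(\hat a_i-a_i^*),\qquad \hat y(\mu_i)-y_i^*,\qquad \hat y(x_0)-y_i^*
$$
*are all $o_P(1)$. For bounded $m$, the second assumption follows from (A1).*

*Proof.* Rescale so that $\Delta_*=1$. Then $\Delta$ and $\theta_i$ are bounded, and $\gamma\le1$. By (A1), $\lambda_i^2\le\operatorname{tr}(\Sigma_i^2)\to0$, which proves the last sentence. Moreover $\mathbb E\|P\varepsilon_j\|^2\le(m+1)\max_i\lambda_i\to0$. Chebyshev's inequality then gives
$$
\varepsilon_j^\top Q\varepsilon_l=\theta_{(j)}1\{j=l\}+o_P(1).
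$$

Uniformly in the weight vector $p$, the vector $Pq(p)$ differs from the first component of $q'(p)$ by $o_P(1)$. Likewise $\|Qq(p)\|$ differs from the norm of the second component by $o_P(1)$. Hence $\sup_p\bigl|\|q(p)\|-\|q'(p)\|\bigr|=o_P(1)$. This proves existence and $\hat\gamma=\gamma+o_P(1)$.

Since $q^*$ is the shortest vector in a convex set,
$$
\|q'(\hat p)-q^*\|^2\le\|q'(\hat p)\|^2-\gamma^2=o_P(1).
$$
The vector $2q'(\hat p)/\hat\gamma^2$ equals $(\hat v+o_P(1),\hat\beta)$. Thus $\|(\hat v-v^*,\hat\beta-\beta^*)\|=o_P(1)$, and (4.1) gives the masses. Both $\|\hat v\|$ and $\sum_j\hat\alpha_j$ are $O_P(1)$, so
$$
\sqrt{\theta_{(j)}}\,\hat z_j=t_j\hat v^\top P\varepsilon_j+\sum_{l\in I}\hat\alpha_l\bigl(t_jt_l\varepsilon_j^\top Q\varepsilon_l-\theta_{(j)}1\{j=l\}\bigr)=o_P(1).
$$
Lemma 4.3 with $z=0$ now gives $\hat y(\mu_i)=y_i^*+o_P(1)$. Finally, $\hat w^\top\varepsilon_0$ has conditional variance at most $4\lambda_i/\hat\gamma^2=o_P(1)$. ∎

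**Remark 5.5.** The hypotheses of Theorems 6.3 and 7.4 of Nakayama (2026b) imply those of Theorem 5.4 with probability tending to one. Let $\kappa_i$ be the effective outlier distances of that paper, and let $p_i$ be the total weight of $I_i$. Its orthogonality condition (A2) gives
$$
\|q'(p)\|^2\ge\{1-o_P(1)\}\sum_{i}\bigl\{(\Delta/4+\tau_i)p_i^2+\kappa_i(1-p_i)^2\bigr\}-o_P(\Delta_*).
$$
If $O_i$ is empty, then $p_i=1$ and the term in $\kappa_i$ is absent. In the one-sided theorem, $O_1$ is empty and $\tau_2=O(\Delta+\tau_1)$. In the two-sided theorem, $\kappa_i\asymp\Delta_*$ whenever $O_i$ is nonempty. In both cases the sum is at least a constant multiple of $\Delta_*$.

**Corollary 5.6 (Gaussian kernel).** *Fix $n$ and $m$, and assume $\omega\to0$ and $\upsilon\to0$. Let $k(x,x')=\exp(-\|x-x'\|^2/h)$ with $h\asymp\theta_1\asymp\theta_2$. Then Theorem 5.2 holds for the hard-margin SVM with kernel $k$, with all quantities computed in the feature space.*

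*Proof.* Under case (a) of (C2), the proof of Theorem 5.2 is valid in any separable Hilbert space. We check the assumptions for the feature vectors.

For independent $x,x'$ from $\Pi_i$, Chebyshev's inequality gives $\|x-x'\|^2=2\theta_i+o_P(\theta_i)$. Put $k_i=\exp(-2\theta_i/h)$, which is bounded away from one. Since $k$ is bounded, $k(x,x')-k_i\to0$ in $L^2$, and the same holds for its conditional expectations.

The centered feature vectors therefore satisfy $\|\varepsilon\|^2-(1-k_i)\to0$ and $\varepsilon^\top\varepsilon'\to0$ in $L^2$. The second limit says that the squared covariance operator has trace tending to zero. So in the feature space $\theta_i\asymp1$, $\omega\to0$ and $\upsilon\to0$. Also $\Delta\le4$. ∎

## 6. One-sided contamination

Let $O_1=\varnothing\ne O_2$ and $\Delta>0$. Write a point of the convex hull of the outliers as
$$
x=\mu_1+h(\mu_2-\mu_1)+\nu,\qquad \nu\perp\mu_2-\mu_1,\qquad \kappa=\|\nu\|^2,
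$$
and define
$$
\Gamma(s,x)=\tau_1+\tau_2(1-s)^2+\Delta\{1-s(1-h)\}^2+\kappa s^2 .
$$
Its minimizer over $s\in[0,1]$ is
$$
s(x)=\min\left\{1,\ \frac{\{\Delta(1-h)+\tau_2\}_+}{\Delta(1-h)^2+\tau_2+\kappa}\right\}.
$$
An *effective outlier* is a point of the hull that minimizes $\Gamma(s(x),x)$. When $m=1$ it is the outlier itself.

**Theorem 6.1 (Exact solution).** *Let $\bar x$ be an effective outlier, with coordinates $(h,\kappa)$. Put $s=s(\bar x)$ and $u=1-s(1-h)$. Then $\gamma^2=\Gamma(s,\bar x)$, and*
$$
a_1^*=\frac2{\gamma^2},\qquad a_2^*=\frac{2(1-s)}{\gamma^2},\qquad y_1^*=\frac{2\tau_1}{\gamma^2}-1,\qquad y_2^*=y_1^*+\frac{2\Delta u}{\gamma^2}. \tag{6.1}
$$
*The mass $a_2^*$ vanishes if and only if $\bar x$ lies in the closed ball with diameter $[\mu_1,\mu_2]$. Under (C1) and (C2), uniformly over all one-sided contaminations,*
$$
\langle\hat y(x_0)\rangle_i=\langle y_i^*\rangle_i+O_P(\rho).
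$$

*Proof.* For a fixed total weight on $I_i$, the norm $\|q'(p)\|$ is smallest when that weight is spread evenly. If the outliers have total weight $s$ and barycenter $x$, the squared norm is then $\Gamma(s,x)$. So $\gamma^2=\Gamma(s,\bar x)$, and Lemma 4.1 gives the masses and
$$
v^*=2\{(1-s)\mu_2+s\bar x-\mu_1\}/\gamma^2 .
$$
Since $a_1^*>0$, we have $1+y_1^*=\tau_1a_1^*$. Also $y_2^*-y_1^*=v^{*\top}(\mu_2-\mu_1)$. This proves (6.1).

The equality $s=1$ is equivalent to $\kappa\le\Delta h(1-h)$, which describes the ball. Finally $\gamma^2\ge\tau_1$, so Corollary 5.3(i) applies. ∎

If the outliers are orthogonal to $\mu_2-\mu_1$ and to each other, then $h=1/2$ and $\kappa=(\sum_k\|x_k\|^{-2})^{-1}$. This recovers Theorem 5.1 of Nakayama (2026b) and its threshold $\kappa=\Delta/4$. In that case $u\ge1/2$, so $y_1^*<y_2^*$ and at most one class fails. In general $u$ can be negative.

**Corollary 6.2 (Reversal and loss of both classes).**

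*(i) For all $\Delta,\tau_1,\tau_2>0$, some single outlier gives $y_2^*<y_1^*$.*

*(ii) If $\tau_2\le\tau_1$, then $y_2^*\ge0$ for every one-sided contamination of class 2.*

*(iii) If $\tau_2>\tau_1$, some single outlier gives $y_2^*=-y_1^*<0$. If also (C1) and (C2) hold and the ratios $\Delta:\tau_1:\tau_2$ are constant, then $e(1)\to1$ and $e(2)\to1$.*

*Proof.* Fix $b\in(0,1)$, and let $u$ be the negative root of $\Delta(u^2-u)=\tau_2b(1-b)$. Put $s=1-b$, and place the outlier at $\kappa=0$, $h=1-(1-u)/s$. At this value of $s$,
$$
\partial_s\Gamma=-\frac2s\{\tau_2bs+\Delta u(1-u)\}=0,
$$
so $s$ is optimal. As $u<0$, equation (6.1) proves (i).

For this outlier, $\gamma^2=\tau_1+\tau_2b+\Delta u$. If $\tau_2>\tau_1$, take $b=\tau_1/\tau_2$. Then $y_1^*=-\Delta u/\gamma^2$ and $y_2^*=\Delta u/\gamma^2$. These values depend only on the ratios, so Corollary 5.3(i) gives (iii).

For (ii), take any contamination and put $b=1-s$. Then $\gamma^2\ge\tau_1+\tau_2b^2\ge2b\sqrt{\tau_1\tau_2}$. Hence $1-y_2^*\le\xi_2=2\tau_2b/\gamma^2\le\sqrt{\tau_2/\tau_1}\le1$. ∎

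**Remark 6.3.** Take $\Delta:\tau_1:\tau_2=8:5:10$. Without outliers, $(y_1^*,y_2^*)=(-13/23,\,3/23)$ and both error rates tend to zero. One class-2 outlier at $4\mu_1$ changes the scores to $(1/4,-1/4)$, and both error rates tend to one. Once the scores are reversed in this way, no correction of the intercept can restore consistency.

## 7. Two-sided contamination

### 7.1. Attainable limits

**Proposition 7.1.** *Let $d\ge2$ and $\Delta>0$. Every $(y_1,y_2)\in\mathbb R^2$ equals $(y_1^*,y_2^*)$ for some pair of outliers with opposite labels. If $(y_1,y_2)$ is fixed, (C1) and (C2) hold, and $\tau_1=O(\Delta)$, the pair can be chosen so that $\langle\hat y(x_0)\rangle_i=\langle y_i\rangle_i+O_P(\rho)$.*

*Proof.* Put $a_i=\ell((-1)^iy_i)/\tau_i$. Choose an affine $f$ with $f(\mu_i)=y_i$ whose gradient satisfies
$$
\|v\|^2=\frac{(y_2-y_1)^2}{\Delta}+\sum_ia_i(|y_i|+1)+\frac1{\tau_1}.
$$
This is done by adding a component orthogonal to $\mu_2-\mu_1$. Define $s_1,s_2$ by
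$$
s_1+s_2=\|v\|^2+a_1y_1-a_2y_2,\qquad s_2-s_1=a_1-a_2 .
$$
Both are positive. Choose a class-1 outlier $o_1$ with $f(o_1)=-1$, and define the class-2 outlier $o_2$ by
$$
v=a_2\mu_2-a_1\mu_1+s_2o_2-s_1o_1 .
$$
The coefficients on the right sum to zero. Taking the inner product with $v$ therefore gives $f(o_2)=1$. The computation after (3.4) shows that $(f,(r-Af)_+)$ solves $\mathcal S(0,0)$, so $f=f^*$.

Under the additional assumptions, $4/\gamma^2=\|v\|^2+\sum_i\tau_ia_i^2=O(1/\tau_1)$. Corollary 5.3(i) applies. ∎

### 7.2. Outliers near the midpoint

Suppose that $O_1$ and $O_2$ are nonempty, and that the outliers are nonzero, mutually orthogonal and orthogonal to $\mu_2-\mu_1$. Put $\kappa_i=(\sum_{k\in O_i}\|x_k\|^{-2})^{-1}$ and write $y_i=c+(-1)^iu$. Minimizing separately along each outlier gives
$$
\Psi=\frac{2u^2}\Delta+\frac{\ell(-c)^2}{2\kappa_1}+\frac{\ell(c)^2}{2\kappa_2}.
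$$
The stationarity equations of (4.3) are
$$
\frac{4u}\Delta=\sum_{j\in I}\frac{\ell(u+t_jc+t_j\zeta_j)}{\theta_{(j)}},\qquad
\frac{\ell(-c)}{\kappa_1}-\frac{\ell(c)}{\kappa_2}=\sum_{j\in I}\frac{t_j\,\ell(u+t_jc+t_j\zeta_j)}{\theta_{(j)}}. \tag{7.1}
$$
With all $\zeta_j=0$ this is the KKT system solved in Theorem 7.2 of Nakayama (2026b), so $y_i^*$ is the limit given there. In the setting of the next theorem, that paper requires $\kappa_1\asymp\kappa_2\asymp d$.

**Theorem 7.2.** *For these outliers, let $\Pi_i=N(\mu_i,\mathrm{Id})$, fix $n_1,n_2,m$, and let $\Delta/d\to\delta_0\in(0,\infty)$.*

*(i) The limit $\hat y(x_0)=y_i^*+o_P(1)$ holds for both classes if and only if $\kappa_1+\kappa_2\to\infty$.*

*(ii) Suppose that $\kappa_i\to k_i\in(0,\infty)$. Put $c_0=(k_1-k_2)/(k_1+k_2)$ and $s_0=2/\sqrt{k_1+k_2}$. For independent standard normal variables $N_j$, let $U$ be the unique root of*
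$$
4U/\delta_0=\sum_{j\in I}\ell(U+t_jc_0+s_0N_j).
$$
*Then the two misclassification rates, conditional on the training data, converge jointly in distribution to*
$$
\Phi\bigl(-\{U+(-1)^ic_0\}/s_0\bigr),\qquad i=1,2,
$$
*where $\Phi$ is the standard normal distribution function.*

*Proof.* The first equation in (7.1) always gives $u\ge0$. When all $\zeta_j=0$, the two sides of the second equation have incompatible signs unless $|c|<1$. The first equation then gives $u=O(1)$, so $y_1^*$ and $y_2^*$ are bounded.

The minimum of $\Psi$ is $2/(\kappa_1+\kappa_2)$, attained at $u=0$ and $c=c_d:=(\kappa_1-\kappa_2)/(\kappa_1+\kappa_2)$. Comparing $J_0(f^*)$ with the objective at this point gives
$$
\frac4{\kappa_1+\kappa_2}\le\|v^*\|^2\le\frac4{\kappa_1+\kappa_2}+\frac{4n}d .
$$
Since $\sigma_i=\|v^*\|$, part (i) follows from Corollary 5.3(ii).

In part (ii), the $t_j\zeta_j$ are independent centered normal variables with standard deviation $\|v^*\|\to s_0$. The right side of the second equation in (7.1) is at most $d^{-1}\sum_j(1+|c|+|\zeta_j|)$ in absolute value. The left side vanishes at $c_d$ and increases with slope at least $\min_i1/\kappa_i$. Hence the solution satisfies $c=c_0+o_P(1)$.

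In the first equation, the left side increases strictly in $u$ and the right side is nonincreasing. Its root is therefore unique and continuous in $\Delta/d$, $c$ and the $\zeta_j$. So $u$ converges in distribution to $U$.

Finally $T=O(1)$ and $M=O_P(d^{-1/2})$. By (5.1) and (5.6), $\|\hat w\|=s_0+o_P(1)$ and $\hat y(\mu_i)=\tilde y_i+o_P(1)$. The conditional error rate equals $\Phi\{-(-1)^i\hat y(\mu_i)/\|\hat w\|\}$, which proves (ii). ∎

**Remark 7.3.** For $n_1=n_2$ and $\kappa_1=\kappa_2$, Nakayama (2026b) showed that the two groups of outliers cancel. Theorem 7.2 shows that the cancellation persists as long as $\kappa_1\to\infty$, however slowly. If $\kappa_1$ tends to a positive constant, both error rates stay bounded away from zero.

## 8. Optimality of the rate

Let $\mathcal R_i=\langle\hat y(x_0)\rangle_i-\langle\tilde y_i+\zeta_0\rangle_i$ denote the remainder in (5.5).

**Theorem 8.1.** *Let $\Pi_i=N(\mu_i,\mathrm{Id})$, $n_1=n_2$, $\tau=d/n_1$ and $\Delta=2\tau$. For each $1\le m\le d$ there is a configuration of $m$ class-2 outliers with the following properties.*

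*(i) If $\rho=\sqrt{(n+m)/d}\to0$, then $T\to1$, and along no subsequence are both $\mathcal R_1$ and $\mathcal R_2$ of order $o_P(\rho)$.*

*(ii) There is $\epsilon_0>0$ such that, whenever $(n+m)/d\to\epsilon\in(0,\epsilon_0)$, the two remainders are not both $o_P(1)$.*

*Proof.* Rotate so that $\mu_2=-\mu_1=(h/2)(e_1+\dots+e_m)$, where $mh^2=\Delta$. Take the outliers $x_k=Le_k$, $k=1,\dots,m$, with $L=mh=\sqrt{2m\tau}$. Then $V$ is spanned by $e_1,\dots,e_m$, and the outliers have average $2\mu_2$.

The function $x\mapsto(\mu_2-\mu_1)^\top x/\Delta$ is a stationary point of $J_0$ and equals one at every outlier. It is therefore $f^*$. Thus
$$
y_i^*=(-1)^i/2,\qquad \|\beta^*\|^2=1/(2\tau),\qquad \sigma\asymp\tau^{-1/2}\asymp\sqrt{n/d}.
$$

(i) We have $T\to1$. Theorem 5.1 with $z=0$ gives
$$
\|(\hat v-v^*,\hat\beta-\beta^*)\|=O_P(\rho/\sqrt\tau). \tag{8.1}
$$
Lemma 4.2 gives $\|(r-A\tilde f)_+-\beta^*\|\le2\|\tilde z\|$, and hence $\tilde y_i=y_i^*+O_P(\sigma)$. Together with Theorem 6.1, this shows that clipping is inactive with probability tending to one. On that event, $\mathcal R_i=(-1)^i\{\hat y(x_0)-\tilde y_i-\zeta_0\}$.

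Suppose that both remainders are $o_P(\rho)$ along a subsequence. Passing to a further subsequence, we may assume that $m=O(n)$ or that $n=o(m)$.

*Case $m=O(n)$.* Given the training data, $\hat y(x_0)-\tilde y_i-\zeta_0$ is normal. By (8.1), its standard deviation satisfies
$$
\|\hat w-v^*\|\ge\|QZ\hat\beta\|=\{1+o_P(1)\}\|\beta^*\|,
$$
and $\|\beta^*\|\asymp\rho$. Such a variable is not $o_P(\rho)$, whatever its mean.

*Case $n=o(m)$.* Now $\sigma=o(\rho)$ and $\|\hat w-v^*\|=O_P(\tau^{-1/2})=o_P(\rho)$. Our supposition therefore gives
$$
\hat f(\mu_i)=y_i^*+o_P(\rho),\qquad i=1,2. \tag{8.2}
$$
By (3.3), (8.1) and Lemma 3.1,
$$
\|\hat z\|\le\|\tilde z\|+\|PZ\|\,\|\hat v-v^*\|+\|Z^\top QZ-\mathrm{Id}\|\,\|\hat\beta\|=o_P(\rho/\sqrt\tau).
$$
So (3.1) and (8.2) give $\tau\hat a_i=1/2+o_P(\rho)$. By the balance condition in (2.1) and the identity $2\mu_2=(3\mu_2-\mu_1)/2$,
$$
\sum_{k\in O}\hat\alpha_k=\hat a_1-\hat a_2=o_P(\rho/\tau),\qquad
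\sum_{k\in O}\{\hat f(x_k)-1\}=m\{\hat f(2\mu_2)-1\}=o_P(m\rho).
$$
All terms in both sums are nonnegative. The $k$th coordinate of (3.4) reads
$$
\hat g_k=C+\{\hat f(x_k)-1\}/L-L\hat\alpha_k,
$$
where the random number $C$ does not depend on $k$. Consequently $\sum_k|\hat g_k-C|=o_P(\rho\sqrt{m/\tau})$.

Put $g^*=PZ\beta^*$. By (8.1),
$$
\|\hat g-g^*\|_1\le\sqrt m\,\|PZ\|\,\|\hat\beta-\beta^*\|=O_P(\rho^2\sqrt{m/\tau}).
$$
Hence
$$
\sum_{l\le m/2}|g^*_{2l}-g^*_{2l-1}|\le\sum_k|g_k^*-C|=o_P(\rho\sqrt{m/\tau}).
$$
However, $g_1^*,\dots,g_m^*$ are independent $N(0,1/(2\tau d))$ variables, and $m\to\infty$. By the law of large numbers, the left side is of exact order $m/\sqrt{\tau d}\asymp\rho\sqrt{m/\tau}$. This contradiction proves (i).

(ii) If the claim fails, there are positive numbers $\epsilon_l\to0$ and, for each $l$, a sequence of designs with $(n+m)/d\to\epsilon_l$ and both remainders $o_P(1)$. From the $l$th sequence select one design such that $(n+m)/d\in[\epsilon_l/2,2\epsilon_l]$ and $\Pr(|\mathcal R_i|>\epsilon_l)\le1/l$ for both $i$. Choose the dimensions to increase with $l$. Along the selected designs $\rho\asymp\sqrt{\epsilon_l}$, so both remainders are $o_P(\rho)$. This contradicts (i). ∎

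## 9. Discussion

The two-variable problem (4.3) describes the hard-margin SVM for outliers in any position. These include mislabeled observations, clusters of nearly identical outliers, and outliers along the mean difference, none of which need satisfy the orthogonality condition. For identity covariance, the description holds for all $n+m=o(d)$ and can fail when $n+m$ is a small constant fraction of $d$.

The position of the outliers changes the kind of damage they can do. Orthogonal outliers preserve the order of the two deterministic scores, so the resulting misclassification is a matter of the intercept. A single outlier elsewhere can reverse that order. Under one-sided contamination, the fate of the clean class can still be read from the fitted margin: (6.1) and Theorem 5.2 give $y_1^*=\tau_1\|\hat w\|^2/2-1+O_P(\rho)$, with no need to identify the outliers.

Some limitations remain. Theorem 5.1 is deterministic, but Lemma 3.1 and Theorem 5.2 use the independence of outliers and inliers, so they do not cover an adversary who sees the training noise. We do not know whether the factor $\sqrt n$ in the unclipped bound (5.6) can be removed. Spiked covariances violate (C2), and combining arbitrary outliers with the limit of Nakayama (2026a) is left open.

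## References

Bennett, K. P. and Bredensteiner, E. J. (2000). Duality and geometry in SVM classifiers. *Proceedings of the 17th International Conference on Machine Learning*.

Chatterji, N. S. and Long, P. M. (2021). Finite-sample analysis of interpolating linear classifiers in the overparameterized regime. *Journal of Machine Learning Research* 22.

Cortes, C. and Vapnik, V. (1995). Support-vector networks. *Machine Learning* 20, 273–297.

Freund, Y. and Schapire, R. E. (1999). Large margin classification using the perceptron algorithm. *Machine Learning* 37, 277–296.

Hall, P., Marron, J. S. and Neeman, A. (2005). Geometric representation of high dimension, low sample size data. *Journal of the Royal Statistical Society B* 67, 427–444.

Hashimoto, I., Volgushev, S. and Zwiernik, P. (2025). Universality of benign overfitting in binary linear classification. arXiv:2501.10538.

Kondo, Y. (2025). Benign overfitting in linear classifiers with a bias term. arXiv:2511.12840.

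Minty, G. J. (1962). Monotone (nonlinear) operators in Hilbert space. *Duke Mathematical Journal* 29, 341–346.

Nakayama, Y. (2026a). Asymptotic properties of support vector machines in high-dimension, low-sample-size settings under a spiked model. arXiv:2609.39173.

Nakayama, Y. (2026b). Outliers and the hard-margin linear SVM in high-dimension, low-sample-size settings. arXiv:2611.13869.

Nakayama, Y., Yata, K. and Aoshima, M. (2017). Support vector machine and its bias correction in high-dimension, low-sample-size settings. *Journal of Statistical Planning and Inference* 191.

Nakayama, Y., Yata, K. and Aoshima, M. (2020). Bias-corrected support vector machine with Gaussian kernel in high-dimension, low-sample-size settings. *Annals of the Institute of Statistical Mathematics* 72.

Rudelson, M. and Vershynin, R. (2013). Hanson–Wright inequality and sub-gaussian concentration. *Electronic Communications in Probability* 18.

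Shamir, O. (2022). The implicit bias of benign overfitting. arXiv:2201.11489.

Vershynin, R. (2012). Introduction to the non-asymptotic analysis of random matrices. In *Compressed Sensing: Theory and Applications*. Cambridge University Press.

Wang, K. and Thrampoulidis, C. (2020). Binary classification of Gaussian mixtures: abundance of support vectors, benign overfitting and regularization. arXiv:2011.09148.
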